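\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Adversarial Bandits with Multi-User Delayed Feedback:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an adversarial bandit with multi-user delayed feedback, a player chooses one of $N$ arms in each of $T$ rounds, and each of $M$ users reports a loss after an individual delay of at most $d_{max}$. Li, Guo, Li, Wang and Jia stated a regret bound of $\mathcal{O}(\sqrt{TM^2\ln N\,(N\e+4d_{max})})$ for their algorithm MUD-EXP3. We prove their full regret inequality, with smaller constants, from one monotonicity observation and one telescoping sum. The idea is to measure the weight that a loss removes when the loss is generated, and to deduct that amount from the potential when it is reported. The proof needs no stability lemma, no bound on the regret of an auxiliary learner and no independence between the play and the pending feedback. The same argument shows that truncating the learning rate is unnecessary, and gives the regret bound of the adaptive algorithm AMUD-EXP3.
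\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{dversarial} multi-armed bandits model repeated decisions in which only the outcome of the chosen action is seen and no statistical law is assumed. Often the outcome comes late and in pieces. An advertisement, for instance, is shown to many people at once, and they respond at different times. Li \textit{et al.} \cite{li} formalized this as the bandit problem with multi-user delayed feedback. Their main result, \cite[Theorem 1]{li}, bounds the regret of MUD-EXP3, which applies exponential weights to the feedback received so far.

Their proof takes four lemmas and a corollary. It bounds the one-step change of the sampling distribution from both sides, proves multiplicative stability by strong induction, runs the EXP3 potential argument in order of arrival, and finally controls the drift of the distribution during each delay. For a single user, Gy\"orgy and Joulani \cite{gj} have a much shorter analysis. It relies on the fact that an action whose feedback is pending has not yet influenced the player. With two users this is false, because one may have answered while the other has not.

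In this paper we change the potential so that neither stability nor independence is needed. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the regret bound of MUD-EXP3. It improves the variance term by a factor $\e$ and the delay term by a factor $2$ (Theorem \ref{thm1} and Corollary \ref{cor1}).
\item As a supplement, we remove the restriction on the learning rate and derive the bound of \cite[Theorem 2]{li} for AMUD-EXP3 (Theorem \ref{thm2}).
\end{itemize}

Section \ref{sec2} compares our argument with earlier ones. Sections \ref{sec3} and \ref{sec4} recall the model and the algorithms. Section \ref{sec5} contains the analysis, with the whole proof of the main result in Section \ref{sec5a}, and Section \ref{sec6} closes the paper.

\section{Related Work}\label{sec2}

\subsection{Multi-Armed Bandit}
Auer \textit{et al.} \cite{auer} introduced EXP3 and analyzed it through the logarithm of the total weight. The textbook version for losses \cite{ls} uses $\e^{-x}\le 1-x+x^2/2$ for $x\ge0$ and a telescoping sum. We use both devices, and when all delays are zero our proof reduces to that one.

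\subsection{Delayed Feedback}
Cesa-Bianchi \textit{et al.} \cite{cgm} treated a fixed delay by showing that the distributions of EXP3 change slowly. Thune \textit{et al.} \cite{thune} extended this stability method to variable delays and introduced skipping, where a very late observation is discarded at unit cost. Bistritz \textit{et al.} \cite{bistritz} proposed the doubling trick behind AMUD-EXP3. Zimmert and Seldin \cite{zs} attained the optimal rate with a hybrid regularizer, and Huang \textit{et al.} \cite{banker} built delay-tolerant mirror descent algorithms from an accounting scheme for step sizes.

The closest work, and the simplest earlier analysis of delayed EXP3 that we know, is that of Gy\"orgy and Joulani \cite[Theorem 3.1]{gj}. They introduce an undelayed learner that looks one round ahead, bound its regret by a be-the-leader theorem, bound the drift between that learner and the player, and evaluate the drift by conditional independence. Van der Hoeven and Cesa-Bianchi \cite{hc} carried this decomposition to arm-dependent delays with other algorithms. The recent reduction of Ryabchenko \textit{et al.} \cite{rar} for online convex optimization also separates a learning term from a drift term.

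\subsection{Composite and Evolving Feedback}
Cesa-Bianchi \textit{et al.} \cite{anon} studied losses that arrive in anonymous pieces. Bar-On and Mansour \cite{bm} allowed the observation of each past round to evolve, which includes the multi-user model after rescaling. Their bandit algorithm adds a log-barrier to the entropy, and their analysis has a look-ahead term and four drift terms. It does not cover MUD-EXP3.

\subsection{Discussion}
The independence step of \cite{gj} does not extend to several users. Take $N=M=2$ and all losses equal to $1$, and let the two reports from round $1$ have delays $1$ and $2$. The distribution played in round $3$ then determines the first action, although a report on that action is still pending. In this example the pending estimate is not unbiased given the received feedback, which Lemmas 3 and 4 of \cite{li} assume. Lemmas 2--4 there also assume that at most $M$ reports arrive per round, which fails for a user with consecutive delays $2$ and $1$. We use neither assumption, so our proof also closes these gaps. Throughout, we refer to the arXiv version of \cite{li}.

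From \cite{gj} we borrow the idea of comparing with undelayed weights in one direction only, using that the estimates are nonnegative. The bound on the total weight in Lemma \ref{lem1} is an instance of the greedy inequality for submodular functions \cite{edmonds}, and we prove it directly. To our knowledge, the potential (\ref{balance}) and the charging step (\ref{exchange}) are new. They replace the look-ahead learner, its regret bound and the independence argument of \cite{gj}, as well as the stability and drift lemmas of \cite{li}. The only conditional expectation we take is over the arm about to be drawn.

\section{Problem Formulation}\label{sec3}
There are $N\ge2$ arms, $M$ users and $T$ rounds, and $[K]=\{1,\dots,K\}$. A \emph{pair} is an element $(s,j)$ of $[T]\times[M]$. Before play begins, an adversary fixes for each pair the losses $l_i^j(s)\in[0,1]$, $i\in[N]$, and an integer delay $d_s^j\ge1$. The largest delay is $d_{max}$. In round $s$ the player draws an arm $A_s$. The pair $(s,j)$ \emph{arrives} at the end of round $s+d_s^j$, when the player learns $l_{A_s}^j(s)$.

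Let $\Phi_t=\{(s,j): s+d_s^j=t\}$, and let $\Omega$ be the set of pairs that arrive after round $T$. We write
\begin{equation*}
l_i(t)=\sum_{j=1}^M l_i^j(t)\in[0,M],\qquad
D=\sum_{t=1}^T\sum_{(s,j)\in\Phi_t}d_s^j,\qquad
\bar D=\sum_{s=1}^T\sum_{j=1}^M d_s^j .
\end{equation*}
The regret is
\begin{equation*}
\mathcal{R}=\E\left[\sum_{t=1}^T l_{A_t}(t)\right]-\min_{i\in[N]}\sum_{t=1}^T l_i(t).
\end{equation*}
A bound on $\mathcal{R}$ is equivalent to the same bound on the regret against every fixed arm.

\section{Algorithm}\label{sec4}
Both algorithms are those of \cite{li}.

\subsection{Multi-User Delayed EXP3}
At learning rate $\eta>0$, the player draws $A_t=i$ with probability
\begin{equation}\label{rule}
p_i(t)=\frac{w_i(t)}{\sum_k w_k(t)},\qquad
w_i(t)=\exp\Bigg(-\eta\sum_{(s,j):\,s+d_s^j<t}\hat l_i^j(s)\Bigg),\qquad
\hat l_i^j(s)=\frac{\mathbb{I}\{A_s=i\}\,l_i^j(s)}{p_i(s)}.
\end{equation}
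We write $\E_t$ for expectation given $A_1,\dots,A_{t-1}$, so that $\E_t[\hat l_i^j(t)]=l_i^j(t)$. Given an input rate $\eta$ and a bound $\Delta\ge d_{max}$, MUD-EXP3 runs rule (\ref{rule}) at the truncated rate
\begin{equation*}
\eta'=\min\left\{\eta,\ \frac{1}{MN\e(\Delta+1)}\right\}.
\end{equation*}

\subsection{Adaptive Multi-User Delayed EXP3}
Let $V_t$ count the pairs with $s\le t<s+d_s^j$, and let $C_t=\sum_{\tau\le t}V_\tau$. Epoch $\varepsilon$ and its learning rate are
\begin{equation*}
\mathcal{T}_\varepsilon=\{t\in[T]: 2^{\varepsilon-1}M\le C_t<2^\varepsilon M\},\qquad
\eta_\varepsilon=\frac1M\sqrt{\frac{\ln N}{2^\varepsilon}}.
\end{equation*}
AMUD-EXP3 starts from the uniform distribution. After round $t\in\mathcal{T}_\varepsilon$, it computes $p(t+1)$ by rule (\ref{rule}) at rate $\eta_\varepsilon$, using only the pairs that have arrived during $\mathcal{T}_\varepsilon$.

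Note that $V_0=0$ and $M\le V_t\le V_{t-1}+M$ for $t\in[T]$. Hence $C_1=M$, $C_2\le3M$ and $C_t\le2C_{t-1}$ for $t\ge3$. The epoch index therefore grows by at most one per round and agrees with the counter in \cite[Algorithm 2]{li}.

\section{Regret Analysis}\label{sec5}

\subsection{Regret of MUD-EXP3}\label{sec5a}
We first define the potential. Lemma \ref{lem1} relates it to the player, Theorem \ref{thm1} bounds the regret, and Corollary \ref{cor1} puts the bound in the form stated in \cite{li}.

Fix a realization of the play under rule (\ref{rule}). Give every arm weight $1$ and process all pairs in lexicographic order, ignoring the delays: the pair $(s,j)$ multiplies the weight of arm $A_s$ by $\exp(-\eta\hat l_{A_s}^j(s))$. Let $g_s^j\ge0$ be the amount of weight that it removes, and let $u_k(t)$ be the weight of arm $k$ after all pairs with $s<t$. The potential deducts each amount only when its pair arrives:
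\begin{equation}\label{balance}
B_t=N-\sum_{(s,j):\,s+d_s^j<t}g_s^j\qquad(t\ge1).
\end{equation}
It is nonincreasing, starts at $B_1=N$, and is eventually equal to $B_\infty=\sum_k u_k(T+1)>0$. For $t\in[T]$ put $q_k(t)=u_k(t)/B_t$. Both $B_t$ and $q(t)$ are determined by $A_1,\dots,A_{t-1}$. Since $\sum_k u_k(t)=N-\sum_{s<t}\sum_j g_s^j$, we have
\begin{equation}\label{deficit}
1-\sum_k q_k(t)=\sum_{(s,j):\,s<t\le s+d_s^j}\frac{g_s^j}{B_t}.
\end{equation}

\begin{lem}\label{lem1}
For every round $t$, arm $k$ and user $j$, we have $q_k(t)\le p_k(t)$ and $g_t^j\le\eta B_t$.
\end{lem}
\begin{proof}
The player's weights $w(t)$ come from the same procedure as $u(t)$, with the pairs that have not yet arrived left out. Leaving out pairs can only raise the weights at each stage, so $w_k(t)\ge u_k(t)$. Each remaining pair removes the same fraction of a weight that is at least as large, so it removes at least $g_s^j$. Thus $\sum_k w_k(t)\le B_t$, and $q_k(t)\le p_k(t)$ follows. Finally, $1-\e^{-x}\le x$ gives $g_t^j\le\eta\,u_{A_t}(t)/p_{A_t}(t)\le\eta B_t$.
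\end{proof}

\begin{thm}\label{thm1}
If $\eta Md_{max}\le1$, then rule (\ref{rule}) satisfies
\begin{equation*}
\mathcal{R}\le\frac{\ln N}{\eta}+\frac12\eta M^2TN+\eta M\bar D .
\end{equation*}
\end{thm}
\begin{proof}
If $A_t=k$, the pairs of round $t$ together remove the weight $u_k(t)(1-\e^{-\eta l_k(t)/p_k(t)})$. Therefore
\begin{align}
\E_t\Bigg[\sum_j\frac{g_t^j}{B_t}\Bigg]
&=\sum_k p_k(t)\,q_k(t)\left(1-\e^{-\eta l_k(t)/p_k(t)}\right)\notag\\
&\mathop{\ge}\limits_{(a)}\eta\sum_k q_k(t)\,l_k(t)-\frac{\eta^2}{2}\sum_k\frac{q_k(t)}{p_k(t)}\,l_k(t)^2\notag\\
&\mathop{\ge}\limits_{(b)}\eta\,\E_t[l_{A_t}(t)]-\eta M\Big(1-\sum_k q_k(t)\Big)-\frac12\eta^2M^2N,\label{round}
\end{align}
where $(a)$ uses $1-\e^{-x}\ge x-x^2/2$ for $x\ge0$, and $(b)$ uses $q_k(t)\le p_k(t)$ and $l_k(t)\le M$.

Put $x_s^j=g_s^j/B_s$ and $z_s^j=g_s^j/B_{s+d_s^j}$. The pair $(s,j)$ appears in (\ref{deficit}) in at most $d_s^j$ rounds, and contributes at most $z_s^j$ each time. Summing (\ref{round}) over $t$ thus gives
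\begin{equation}\label{summed}
\eta\,\E\left[\sum_{t=1}^T l_{A_t}(t)\right]\le\frac12\eta^2M^2TN+\E\Bigg[\sum_{(s,j)}\left(x_s^j+\eta Md_s^j\,z_s^j\right)\Bigg].
\end{equation}
Since $x_s^j\le z_s^j$ and $\eta Md_s^j\le1$, exchanging $x_s^j$ with $z_s^j$ can only increase a summand. By Lemma \ref{lem1} we have $x_s^j\le\eta$, so
\begin{equation}\label{exchange}
x_s^j+\eta Md_s^j\,z_s^j\ \le\ z_s^j+\eta Md_s^j\,x_s^j\ \le\ z_s^j+\eta^2Md_s^j .
\end{equation}
Finally, for any arm $i$, the inequalities $1-y\le\ln(1/y)$ and $B_\infty\ge u_i(T+1)$ give
\begin{equation}\label{telescope}
\sum_{(s,j)}z_s^j=\sum_{t\ge1}\frac{B_t-B_{t+1}}{B_t}\le\ln\frac{B_1}{B_\infty}\le\ln N+\eta\sum_{(s,j)}\hat l_i^j(s).
\end{equation}
Insert (\ref{exchange}) and (\ref{telescope}) into (\ref{summed}), use $\E[\hat l_i^j(s)]=l_i^j(s)$, and divide by $\eta$.
\end{proof}

\begin{cor}[Theorem 1 of \cite{li}]\label{cor1}
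MUD-EXP3 satisfies
\begin{align*}
\mathcal{R}&\le\frac{\ln N}{\eta'}+\frac12\eta'M^2TN+\eta'MD+|\Omega|\\
&\le\frac{\ln N}{\eta'}+\frac12\eta'M^2TN\e+2\eta'MD+|\Omega|.
\end{align*}
In particular, if $\eta=\sqrt{\frac{\ln N}{M(TMN\e+4D)}}\le\frac{1}{MN\e(\Delta+1)}$, then
\begin{equation*}
\mathcal{R}\le2\sqrt{M\ln N\,(TMN\e+4D)}\le2\sqrt{TM^2\ln N\,(N\e+4d_{max})}.
\end{equation*}
\end{cor}
\begin{proof}
The truncation ensures $\eta'Md_{max}\le1$. So Theorem \ref{thm1} applies at rate $\eta'$, and $\eta'M\bar D\le\eta'MD+|\Omega|$.

In the tuned case $\eta'=\eta$. Let $Q=(\ln N)/\eta=\sqrt{M\ln N\,(TMN\e+4D)}$. The first three terms of the second bound add up to $3Q/2$, and $|\Omega|\le Md_{max}\le1/(N\e\eta)\le Q/2$. The last inequality follows from $D\le TMd_{max}$.
\end{proof}

\begin{rem}
In \cite{li}, the side condition of the tuned case is printed with $D$ in place of $\Delta$. We read it as saying that the truncation is inactive, as in \cite[Theorem 1]{thune}. Nothing is lost by this reading, because under the printed condition the tuned bound in terms of $D$ is false and the one in terms of $d_{max}$ is trivial.

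For the former, let all delays equal $T$ and take two arms with constant losses $0$ and $1$. Then $D=0$, the printed condition holds for large $T$, and $\mathcal{R}=MT/2$. For the latter, $d_{max}\le T/2$ would give $D\ge MT/2$ and hence $\eta^{-2}\le4MN\e D/\ln N<(MN\e(D+1))^2$, contrary to the printed condition. So $d_{max}>T/2$ and $\mathcal{R}\le MT\le\sqrt{4TM^2d_{max}\ln N}$.
\end{rem}

\subsection{Regret of AMUD-EXP3}
AMUD-EXP3 does not truncate its rate, and an epoch may receive feedback generated in earlier epochs. Lemma \ref{lem2} handles both features by processing the troublesome pairs on arrival. We then pay $1$ for each such pair, as in the skipping argument of \cite{thune}, but here the algorithm still uses their feedback.

\begin{lem}\label{lem2}
Let $\eta>0$, let $I\subseteq[T]$ be an interval, and let $P=\bigcup_{t\in I}\Phi_t$. Fix $S\subseteq P$. Suppose that for each $(t,j)\in S$ we have $t\in I$ and $\eta Md_t^j\le1$, and that $p(t)$ is given by rule (\ref{rule}) with the sum restricted to $P$. Then, for every arm $i$,
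\begin{equation*}
\E\Bigg[\sum_{(t,j)\in S}l_{A_t}^j(t)\Bigg]-\sum_{(t,j)\in P}l_i^j(t)
\le\frac{\ln N}{\eta}+\frac12\eta M^2|I|N+\eta M\sum_{(t,j)\in S}d_t^j .
\end{equation*}
\end{lem}
\begin{proof}
Give $(s,j)\in S$ the date $s$, and $(s,j)\in P\setminus S$ the date $s+d_s^j$. Process only the pairs of $P$, in order of date, with those of $S$ first within each date and other ties broken lexicographically. Let $u(t)$ be the weights after all dates before $t$, and define $g$, $B$, $q$, $x$ and $z$ as before, over $P$. Then $B_t$ and $q(t)$ are still determined by $A_1,\dots,A_{t-1}$. A pair outside $S$ is deducted from $u$ and $B$ in the same round, so (\ref{deficit}) holds with its sum restricted to $S$.

Consider a round $t$ that generates a pair of $S$. Every pair of $P$ that arrived before round $t$ has date less than $t$. So the proof of Lemma \ref{lem1} gives $q_k(t)\le p_k(t)$, and $g_t^j\le\eta B_t$ for $(t,j)\in S$. These pairs are processed consecutively, starting from $u(t)$. Hence (\ref{round}) holds with all sums over users, including those defining $l_k(t)$, restricted to $\{j:(t,j)\in S\}$.

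Summing over these at most $|I|$ rounds and applying (\ref{exchange}) to the pairs of $S$ gives
\begin{equation*}
\eta\,\E\Bigg[\sum_{(t,j)\in S}l_{A_t}^j(t)\Bigg]\le\frac12\eta^2M^2|I|N+\eta^2M\sum_{(t,j)\in S}d_t^j+\E\Bigg[\sum_{(t,j)\in S}z_t^j\Bigg].
\end{equation*}
Enlarge the last sum to $P$, apply (\ref{telescope}) over $P$, and divide by $\eta$.
\end{proof}

For example, take $I=[T]$ and let $S$ consist of the pairs outside $\Omega$ with $\eta Md_s^j\le1$. This shows that, for \emph{every} $\eta>0$, rule (\ref{rule}) satisfies
\begin{equation*}
\mathcal{R}\le\frac{\ln N}{\eta}+\frac12\eta M^2TN+\sum_{(s,j)\notin\Omega}\min\{1,\eta Md_s^j\}+|\Omega| .
\end{equation*}
So the regret inequality of Corollary \ref{cor1} holds without any truncation.

\begin{thm}\label{thm2}
AMUD-EXP3 satisfies
\begin{equation*}
\mathcal{R}\le\left(10\sqrt{M\ln N}+7\sqrt M\right)\sqrt{\bar D}+5MN\sqrt{T\ln N}.
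\end{equation*}
This implies \cite[Theorem 2]{li}, which has $11$ and $5\e/2$ in place of $10$ and $5$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem2} with $I=\mathcal{T}_\varepsilon$ and $\eta=\eta_\varepsilon$. Let $S$ consist of the pairs that are generated in $I$ after its first round, arrive in $I$, and satisfy $\eta_\varepsilon Md_s^j\le1$. Put $r=\max I$. Any other pair generated in $I$ is one of the $M$ pairs of the first round, or is one of the $V_r$ pairs pending after round $r$, or arrives in $I$ and has loss at most $1<\eta_\varepsilon Md_s^j$.

The pairs that are both generated and received in $I$ have total delay at most $C_r<2^\varepsilon M$. Also, $V_t\le V_{t-1}+M$ implies $V_t^2-V_{t-1}^2\le2MV_t$, so $V_r^2\le2MC_r<2^{\varepsilon+1}M^2$. The sets $P$ of different epochs are disjoint. Summing over the epochs $1,\dots,E$ therefore gives
\begin{equation*}
\mathcal{R}\le\left(2\sqrt{\ln N}+\sqrt2\right)M\sum_{\varepsilon=1}^E2^{\varepsilon/2}
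+\frac12MN\sqrt{\ln N}\sum_{\varepsilon=1}^E|\mathcal{T}_\varepsilon|\,2^{-\varepsilon/2}+ME .
\end{equation*}
Since $2^{E-1}M\le C_T\le\bar D$, the first sum is at most $(2+2\sqrt2)\sqrt{\bar D/M}$. For $t\in\mathcal{T}_\varepsilon$ we have $tM\le C_t<2^\varepsilon M$, so the second sum is at most $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Finally, $C_T\le MT^2$ gives $E\le1+2\log_2T\le6\sqrt T\le4N\sqrt{T\ln N}$. The claim follows from $2(2+2\sqrt2)<10$ and $\sqrt2(2+2\sqrt2)<7$.
\end{proof}

\section{Conclusion}\label{sec6}
The regret bound of MUD-EXP3 follows from the classical EXP3 computation once the weight removed by a loss is measured at generation and deducted on arrival. The cost of delay is then bounded for each realization of the play, so it does not matter how many reports arrive together or how early reports affect later decisions. This yields both regret theorems of \cite{li}, for the same algorithms and with smaller constants.

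\begin{thebibliography}{99}
\bibitem{li} Y. Li, J. Guo, Y. Li, T. Wang, and W. Jia, ``Adversarial bandits with multi-user delayed feedback: Theory and application,'' arXiv:2310.11188, 2023.
\bibitem{gj} A. Gy\"orgy and P. Joulani, ``Adapting to delays and data in adversarial multi-armed bandits,'' in \textit{Proc. ICML}, 2021; arXiv:2010.06022.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \textit{SIAM J. Comput.}, vol. 32, no. 1, pp. 48--77, 2002.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \textit{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{cgm} N. Cesa-Bianchi, C. Gentile, and Y. Mansour, ``Delay and cooperation in nonstochastic bandits,'' \textit{J. Mach. Learn. Res.}, vol. 20, pp. 1--38, 2019.
\bibitem{thune} T. S. Thune, N. Cesa-Bianchi, and Y. Seldin, ``Nonstochastic multiarmed bandits with unrestricted delays,'' in \textit{Proc. NeurIPS}, 2019; arXiv:1906.00670.
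\bibitem{bistritz} I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet, ``Online EXP3 learning in adversarial bandits with delayed feedback,'' in \textit{Proc. NeurIPS}, 2019.
\bibitem{zs} J. Zimmert and Y. Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' in \textit{Proc. AISTATS}, 2020; arXiv:1910.06054.
\bibitem{banker} J. Huang, Y. Dai, and L. Huang, ``Banker online mirror descent: A universal approach for delayed online bandit learning,'' in \textit{Proc. ICML}, 2023; arXiv:2301.10500.
\bibitem{hc} D. van der Hoeven and N. Cesa-Bianchi, ``Nonstochastic bandits and experts with arm-dependent delays,'' in \textit{Proc. AISTATS}, 2022; arXiv:2111.01589.
\bibitem{rar} A. Ryabchenko, I. Attias, and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.
\bibitem{anon} N. Cesa-Bianchi, C. Gentile, and Y. Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' in \textit{Proc. COLT}, 2018.
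\bibitem{bm} Y. Bar-On and Y. Mansour, ``Non-stochastic bandits with evolving observations,'' arXiv:2405.16843, 2024.
\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \textit{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp. 69--87.
\end{thebibliography}

\end{document}
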